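# ON THE ENCODING OF SLIGHTLY SUPERLINEAR BOOLEAN FORMULAS WITH 1 + o(1) COMPLEMENTARITY CONSTRAINTS PER VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with $m$ linear complementarity constraints (LPCC) can be resolved by solving its $2^m$ linear programming pieces. This paper asks whether the base 2 can be lowered. The main theorem converts any Boolean formula with $\nu$ variables and size at most $\nu^{71/70}$, over arbitrary binary gates, into a plain linear complementarity problem (LCP) of order $\nu+o(\nu)$. The feasible pieces of this LCP project exactly onto the satisfying assignments. A $(2-\delta)^m$ algorithm for the LCP would therefore lower the base 2 for satisfiability of such formulas, a problem not covered by the recent subexponential bounds for $k$-SAT. For conjunctive normal forms of the same size, we obtain the same conclusion for LPCCs with one design variable and a symmetric matrix exponentially close to the identity. The reductions are unconditional and take polynomial time; the resulting lower bounds are conditional on the hardness of these satisfiability problems. We also prove two limitations. The exponent $71/70$ cannot be raised above 3, and a quadratic function with one negative eigenvalue has at most $2\phi^m$ strict local minimizers on $\Re^m_+$, where $\phi$ is the golden ratio.

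**1. Introduction.** The feasible region of a linear program with $m$ linear complementarity constraints (LPCC) is a union of $2^m$ polyhedra, called its pieces. Hu, Mitchell, Pang, Bennett, and Kunapuli [11] gave a parameter-free Benders method that determines whether an LPCC is infeasible, unbounded, or solvable. Their central object is the set $\mathcal Z\subseteq\{0,1\}^m$ of feasible pieces, which the method describes by satisfiability cuts. In their experiments only a tiny fraction of the pieces is visited. This raises two questions. How complicated can $\mathcal Z$ be? Can any method always resolve the problem in time $(2-\delta)^m$?

With unrestricted side constraints, clauses can be written down directly as inequalities. The questions have real content when the complementarity system must do all the work. One such case is the plain linear complementarity problem (LCP) [8]. Another is the class emphasized in the experiments of [11], where the side constraints involve only the design variables and the lower-level matrix is positive definite.

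Chung [6] proved the LCP NP-complete by a reduction from the equality knapsack problem. That problem is solvable in time about $2^{\nu/2}$ for $\nu$ items, so the reduction does not explain the base 2. The usual encodings of a formula spend a complementary pair on each gate or clause and lose the base altogether. For P-matrices, bases below 2 are known [22]. With one design variable, exponentially long solution paths appear in [10, 16], and NP-hardness has been proved for bilevel linear programs [21] and for Lasso tuning [20]. These results do not determine the base either.

Until recently, one would have attacked such questions by a reduction from $k$-SAT under the strong exponential time hypothesis [12]. Recent preprints refute that hypothesis: for each fixed $k$, $k$-SAT is solvable in time $2^{o(\nu)}$ [17]; see also [14]. The satisfying assignments of $t$ clauses of width $k$ can even be counted in time $2^{O(kt/\sqrt{\log(2+t)})}$ [25]. A reduction from clauses of bounded width thus says nothing about the cost of the LCP. One needs to encode formulas of superlinear size while adding only a sublinear number of pairs.

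We give such an encoding for all formulas of size at most $\nu^{71/70}$. Each complementary pair plays two roles. Its state stores one bit, and its real value carries the intermediate results of many computations, each at its own order of magnitude. A pair multiplies a signal by its sign only once, so a computation cannot reread a variable. We overcome this by storing the assignment in a code of rate $1-o(1)$, from which each bit can be recovered in many disjoint ways.

Several ingredients are borrowed. The passage from formulas to sums over paths is Valiant's [24]. The code is a batch code [13] of the finite-geometry type; see [9, 19]. The orders of magnitude come from Behrend's convexity argument [3], which was used for fine-grained reductions in [1]. Computing in registers that already hold other data is the theme of catalytic computation [5], and basing hardness on formulas rather than clauses was advocated in [2]. To our knowledge, their use to make complementary pairs shareable, and the resulting theorems, are new.

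Section 2 fixes the terminology and replaces a formula by a system of read-once tests. Section 3 superimposes these tests in one LCP and proves the main theorem. Section 4 treats a single design variable, and Section 5 draws the consequences for the three states of an LPCC. Section 6 proves the two limitations and closes with some remarks.

**2. Preliminary Discussion.** We consider the LPCC

$$
\begin{array}{ll}
\underset{(x,y)}{\text{minimize}} & c^Tx+d^Ty\\
\text{subject to} & Ax+By\ \ge\ f\\
\text{and} & 0\le y\ \perp\ w\equiv q+Nx+My\ \ge 0,
\end{array}\tag{2.1}
$$

with design variables $x\in\Re^n$, with $y\in\Re^m$, and with $k$ side constraints. When $n=k=0$, the constraints form the LCP$(q,M)$ of *order* $m$. For $z\in\{0,1\}^m$, the *piece* $z$ is obtained by imposing $y_i=0$ when $z_i=1$ and $w_i=0$ when $z_i=0$. We write $\mathcal Z(q,M)$ for the set of feasible pieces of an LCP. Data are rational unless stated otherwise. Running times for (2.1) suppress factors polynomial in the bit length, so that enumeration takes time $2^m$.

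A *formula* is a binary tree with literals at its leaves and any of the sixteen binary Boolean functions at each internal node. Its *size* is its number of leaves. A CNF is a formula in conjunctive normal form, with no bound on the width of its clauses. A formula is *read-once* if no variable labels two leaves. A read-once formula is *ordered* if the indices of its variables increase from left to right.

Let $\Phi$ be a formula in $z_1,\dots,z_\nu$. A set of binary vectors *represents* $\Phi$ if its projection on the first $\nu$ coordinates is the set of satisfying assignments of $\Phi$. An LCP represents $\Phi$ if $\mathcal Z(q,M)$ does. A *test system* is a list of formulas, called tests. It represents $\Phi$ if the set of assignments satisfying all its tests does.

**2.1. Cutting a formula into tests.** The first step is standard.

PROPOSITION 2.1. Let $h\ge2$ be an integer, let $\ell\equiv3h^2$, and let $\Phi$ have size $L\le h\nu$. One can construct in polynomial time a test system that represents $\Phi$ and has the following properties:

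(a) it has at most $\nu+3\nu/h$ variables;

(b) each test has size at most $\ell$, and each variable labels at most $\ell$ leaves in the whole system;

(c) if $\Phi$ is a CNF, then all tests are read-once and ordered.

*Proof.* Suppose the current formula has more than $2h^2$ leaves. Descend from the root into the larger child until the size is at most $2h^2$. The subformula $\Psi$ so reached has more than $h^2$ leaves. Replace it by a new variable $u$, and add the test $u\leftrightarrow\Psi$. Each such step shortens the current formula by at least $h^2$, so there are at most $L/h^2\le\nu/h$ steps. The formula that remains is also made a test. The tests now have at most $2L$ leaves in total.

Next, divide the occurrences of each variable into as few groups of size at most $h^2$ as possible. Give each group after the first a new copy of the variable, and link consecutive copies by equivalence tests. This adds at most $2L/h^2\le2\nu/h$ variables, and each variable now labels at most $h^2+2$ leaves. This proves (a) and (b).

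For a CNF, first delete repeated literals and tautological clauses, and modify the first stage as follows. Write a clause with more than $2h^2$ literals as $C\vee C'$, where $C$ has $h^2+1$ literals, and replace it by $C\vee u$ and $\neg u\vee C'$. The same counts apply. Every test is then a clause or an equivalence on distinct variables, and its leaves can be sorted. $\square$

**2.2. Removing repeated variables.** We now make the tests read-once at the cost of few additional variables.

PROPOSITION 2.2. Under the assumptions of Proposition 2.1, one can construct, in time polynomial in $\nu$ and $h$, a system of read-once tests that represents $\Phi$ and has $\nu+O(\nu/h+h^9)$ variables. Each test has size $O(h^5)$, and each variable appears in $O(h^7)$ tests.

*Proof.* Start from the system of Proposition 2.1. Let $\tau\equiv2\ell$, and choose a prime $p$ with $\tau h\le p\le2\tau h$. After adding fewer than $p^3$ dummy variables, identify the variables with the points of disjoint copies of $\mathbb F_p^3$.

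By a *line* we mean a line in one of these copies with direction $(1,a,a^2)$, where $0\le a<\tau$. Any three of these directions are linearly independent. For each line, introduce a parity variable, together with a test stating that it equals the sum modulo 2 of the $p$ variables on the line. There are $\tau p^2$ lines in each copy. Hence the number of variables is multiplied by $1+\tau/p\le1+1/h$, which gives the stated count.

Let $P$ be a point on a line $\Lambda$. Let $\mathcal R(P,\Lambda)$ consist of the other $p-1$ points of $\Lambda$ and the parity variable of $\Lambda$. When the parity tests hold, the variable at $P$ equals the sum modulo 2 of the variables in $\mathcal R(P,\Lambda)$.

Process the leaves of each old test one at a time. For a leaf at $P$, we seek a line $\Lambda\ni P$ such that $\mathcal R(P,\Lambda)$ avoids the points and the parity variable of every line $\Lambda'$ already chosen for this test.

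- If $P\in\Lambda'$, then only $\Lambda=\Lambda'$ is excluded.
- If $P\notin\Lambda'$, then an excluded line lies in the same copy as $\Lambda'$, in the plane spanned by $P$ and $\Lambda'$. That plane contains at most two of our directions.

At most $2(\ell-1)<\tau$ directions are excluded, so $\Lambda$ exists. Replace the variable at the leaf by the sum modulo 2 over $\mathcal R(P,\Lambda)$.

The new system represents $\Phi$, and its tests are read-once and of size at most $\ell p=O(h^5)$. A line is chosen for at most $p\ell$ leaves and has one parity test. Each variable is associated with at most $\tau$ lines, so it appears in at most $\tau(p\ell+1)=O(h^7)$ tests. $\square$

**3. The Network Construction.** Throughout this section we fix a nonempty system of read-once tests on $\nu_1$ variables. Each test has size at most $\lambda$, and each variable appears in at most $\mu$ tests. We write $\sigma_i\equiv1-2z_i$.

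A *program of length $r$* is a directed graph whose nodes lie in layers $0,\dots,r$ and whose arcs lead from one layer to the next. Layer 0 consists of a source $o$, and layer $r$ of a sink $t$. Each arc carries a coefficient. Some internal nodes are *switches*, labeled by distinct variables; all other nodes are *ordinary*. The *value* of the program is the sum, over all $o$–$t$ paths, of the product of the coefficients and of the signs $\sigma_i$ of the switches on the path.

PROPOSITION 3.1. Let $r\equiv5\lambda$. Each test has a program of length $r$, with $O(\lambda^2)$ arcs and coefficients in $\{0,\pm1,\pm2\}$, whose value is $0$ if the test holds and $2^r$ otherwise. If the test is ordered, the labels of the switches increase along every directed path.

*Proof.* Encode a truth value $u\in\{0,1\}$ by $1-2u$. A literal is computed by two arcs with a switch between them. Joining two programs in series multiplies their values. To turn a value $v$ into $\alpha+\beta v$, append an arc with coefficient $\beta$, and add a parallel source–sink path of the same total length with coefficients $\alpha,1,\dots,1$.

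In this encoding, every binary gate with inputs $v_1,v_2$ is one of
$$\pm1,\quad \pm v_1,\quad \pm v_2,\quad \pm v_1v_2,\quad \pm\left[1-\tfrac12(1\pm v_1)(1\pm v_2)\right].$$
Each has the form $\alpha+\beta(\alpha_1+\beta_1v_1)(\alpha_2+\beta_2v_2)$, with constants in $\{0,\pm\frac12,\pm1\}$. By induction, the encoded value $v$ of the test has a program of length at most $2\lambda+3(\lambda-1)$ that meets the switches in the order of the leaves. Form $(1+v)/2$, extend to length $r$ by arcs with coefficient 1, and double every coefficient. There are $O(\lambda)$ operations, each adding $O(\lambda)$ arcs. $\square$

A test shares variables with fewer than $\chi\equiv\lambda\mu$ other tests. We can therefore color the tests greedily with colors $1,\dots,\chi$ so that tests of the same color have disjoint variables. Define
$$H\equiv3r\chi^2,\qquad e_a\equiv H^2+Ha+a^2\quad(a=1,\dots,\chi),\qquad E\equiv2rH^2.$$
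Then $H^2\le e_a\le H^2+2H\chi$, and so $re_a\le E$.

PROPOSITION 3.2. If $e_{a_1}+\dots+e_{a_j}=re_a$, then $j=r$ and $a_1=\dots=a_r=a$.

*Proof.* Since $H>2r\chi$, a sum of more than $r$ terms exceeds $r(H^2+2H\chi)$, and a sum of fewer than $r$ terms is less than $rH^2$. Thus $j=r$, and
$$H\Big(\sum_i a_i-ra\Big)=ra^2-\sum_i a_i^2 .$$
The right side has absolute value less than $H$, so both sides vanish. It follows that $\sum_i(a_i-a)^2=0$. $\square$

Form a *network* from the programs of all tests by identifying all sources, all sinks, and all switches with the same label. A variable that appears in no test gives an isolated switch. The network may have cycles. Let $U$ be its number of arcs, and put
$$g\equiv\lceil(2r+1)\log_2(2U)\rceil,\qquad \varepsilon\equiv2^{-g-5}(2U)^{-E-2}.$$
An arc with coefficient $\omega$ in a test of color $a$ receives the weight $\omega\varepsilon^{e_a}$. Let $W_{vu}$ be the total weight of the arcs from $u$ to $v$. Then $\|W\|_\infty\le2U\varepsilon\le1/32$.

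Let $\Sigma(z)$ be the diagonal matrix with entry $\sigma_i$ at switch $i$ and entry 1 at each ordinary node. The system
$$s=\mathbf 1+W\Sigma(z)\,s\tag{3.1}$$
has the unique solution $s=\sum_{j\ge0}(W\Sigma(z))^j\mathbf 1$, all of whose entries lie in $[\frac12,\frac32]$. Its entry at the sink is a sum over all walks that end at $t$. Collecting the walks by the sum of the exponents $e_a$ of their arcs, we obtain
$$s_t=\sum_{j\ge0}R_j(z)\,\varepsilon^j,$$
where each $R_j(z)$ is an integer.

PROPOSITION 3.3. For every $z\in\{0,1\}^{\nu_1}$:

(a) $R_{re_a}(z)$ is $2^r$ times the number of violated tests of color $a$;

(b) $|R_j(z)|<2^g$ for $j\le E$;

(c) $\sum_{j>E}|R_j(z)|\,\varepsilon^j\le\varepsilon^E/8$.

*Proof.* By Proposition 3.2, a walk with exponent $re_a$ has exactly $r$ arcs, all of color $a$. Programs of that color share only $o$ and $t$, and no arc enters $o$ or leaves $t$. The walk therefore lies in one program. Having $r$ arcs, it is an $o$–$t$ path of that program. Conversely, every such path has exponent $re_a$. Now (a) follows from Proposition 3.1.

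At most $U^i$ walks have $i$ arcs and end at $t$, and each contributes an integer of absolute value at most $2^i$. A walk with exponent at most $E$ has at most $2r$ arcs. Hence $|R_j(z)|<(2U)^{2r+1}\le 2^g$ for $j\le E$, which is (b). In general $|R_j(z)|\le(2U)^{j+1}$, so the sum in (c) is at most $2(2U)^{E+2}\varepsilon^{E+1}\le\varepsilon^E/8$. $\square$

The coefficients other than those in (a) come from incomplete walks and from walks that change color. We do not try to cancel them. They occupy few bits, so the LCP can guess them.

The LCP has three kinds of pairs. First, each switch $i$ has a pair $(y_i,w_i)$, and we impose
$$
s_v=1+\sum_{u\text{ ordinary}}W_{vu}s_u+\sum_{i=1}^{\nu_1}W_{vi}(y_i-w_i)\ \text{ for every node }v,\qquad y_i+w_i=s_i .\tag{3.2}
$$
Second, for each $j\in\{0,\dots,E\}$ that is not of the form $re_a$, there are $g+1$ *guess pairs*, with
$$y_{j,i}+w_{j,i}=1\quad(i=0,\dots,g),\qquad T_j\equiv\sum_{i=0}^g2^iy_{j,i}-2^g.\tag{3.3}$$
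We set $T_{re_a}\equiv0$ for each color $a$. Third, there are two *check pairs*, with
$$y_\pm+w_\pm=\tfrac12\pm\Delta,\qquad \Delta\equiv\varepsilon^{-E}\Big(s_t-\sum_{j=0}^ET_j\varepsilon^j\Big).\tag{3.4}$$

These equations can be put in standard form. Let $J$ be diagonal, with $-1$ at the switches and $1$ elsewhere. Let $\widehat y$ have entry $y_i$ at switch $i$ and zero elsewhere. Since $y_i-w_i=2y_i-s_i$, (3.2) is equivalent to
$$s=(I-WJ)^{-1}(\mathbf 1+2W\widehat y\,),\qquad w_i=s_i-y_i.\tag{3.5}$$
Thus (3.2)–(3.4) read $w=q+My$. In particular, the ordinary nodes do not contribute to the order. We list the switch pairs first and the check pairs last.

PROPOSITION 3.4. This LCP has order $\nu_1+O(\lambda^8\mu^4\log(2\lambda\mu\nu_1))$ and is computable in time polynomial in $\nu_1$, $\lambda$, and $\mu$. Moreover:

(a) the projection of $\mathcal Z(q,M)$ on the first $\nu_1$ coordinates is the set of assignments that satisfy all tests;

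(b) the equations of each piece have a unique solution, at which $\min_i(y_i+w_i)$ is either at least $\frac14$ or at most $-\frac14$;

(c) if all tests are ordered, then $M+I$ is strictly lower triangular.

*Proof.* There are at most $(E+1)(g+1)+2$ guess and check pairs. We have $E=O(\lambda^7\mu^4)$, $U=O(\lambda^2\mu\nu_1)$, and $g=O(\lambda\log(2U))$, which gives the order. All weights have polynomial bit length, and (3.5) requires one matrix inversion.

Fix a piece. Then $y_i-w_i=\sigma_is_i$ at each switch, so (3.2) becomes (3.1) and $s_i\ge\frac12$. The guess variables are binary. As their states vary, each unconstrained $T_j$ ranges independently over the integers in $[-2^g,2^g)$. In each pair, one member is zero and the other equals the sum of the two. The piece is therefore feasible exactly when $|\Delta|\le\frac12$.

If $T_j=R_j(z)$ for all $j\le E$, then $|\Delta|\le\frac18$ by Proposition 3.3(c). Otherwise, let $j$ be the first index at which they differ. By Proposition 3.3(b) and (c),
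$$\varepsilon^E|\Delta|\ \ge\ \varepsilon^j-2^{g+1}\sum_{i>j}\varepsilon^i-\tfrac18\varepsilon^E\ \ge\ \tfrac78\varepsilon^j-\tfrac18\varepsilon^E\ \ge\ \tfrac34\varepsilon^E .$$
This proves (b). It also shows that a choice of switch states extends to a feasible piece exactly when $R_{re_a}(z)=0$ for every color $a$. Proposition 3.3(a) now gives (a).

By (3.5), $s_i$ depends on $y_{i'}$ only if a nonempty walk leads from switch $i'$ to switch $i$. Between two consecutive switches, a walk stays in one program. For ordered tests this forces $i'<i$. The right sides in (3.3) are constant, and those in (3.4) involve only earlier pairs. This proves (c). $\square$

We can now state the main result.

THEOREM 3.5. Let $h\ge2$ be an integer, and let $\Phi$ be a formula with $\nu$ variables and size at most $h\nu$. In time polynomial in $\nu$ and $h$, one can construct an LCP that represents $\Phi$ and has order
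$$m\ \le\ \nu+O\big(\nu/h+h^{68}\log(h\nu)\big).$$
In particular, every formula of size at most $\nu^{71/70}$ is represented by an LCP of order $\nu+O(\nu^{69/70})$. The LCP has property (b) of Proposition 3.4. If $\Phi$ is a CNF, then $M+I$ can be taken strictly lower triangular.

*Proof.* Apply Proposition 3.4 to the system of Proposition 2.2, for which $\lambda=O(h^5)$ and $\mu=O(h^7)$. For a CNF, apply it instead to the system of Proposition 2.1(c). For the second assertion, take $h=\max\{2,\lceil\nu^{1/70}\rceil\}$. $\square$

**3.1. A small example.** To see how two computations share a pair, take the programs $o\to1\to2\to t$ and $o\to2\to3\to t$, with values $\sigma_1\sigma_2$ and $\sigma_2\sigma_3$. Give their arcs the weights $\alpha$ and $\beta$, respectively. Equations (3.2) read
$$
\begin{aligned}
y_1+w_1&=1+\alpha, & y_2+w_2&=1+\beta+\alpha(y_1-w_1),\\
y_3+w_3&=1+\beta(y_2-w_2), & s_t&=1+\alpha(y_2-w_2)+\beta(y_3-w_3).
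\end{aligned}
$$
On a piece, we obtain
$$
\begin{aligned}
s_t={}&1+\sigma_2\alpha+\sigma_3\beta+\sigma_1\sigma_2\alpha^2+\sigma_2\alpha\beta+\sigma_2\sigma_3\beta^2\\
&+\sigma_1\sigma_2\,\alpha^3+\sigma_2\sigma_3\,\beta^3+\sigma_1\sigma_2\sigma_3(\alpha\beta^2+\alpha^2\beta^2).
\end{aligned}
$$
The two values appear intact as the coefficients of $\alpha^3$ and $\beta^3$. The other terms are of the kind that the construction either guesses or makes negligible.

**4. A Single Design Variable.** The LCP of Theorem 3.5 may have many solutions or none. We now transfer its triangular version to an LPCC whose lower level is a strongly convex quadratic program depending on one scalar. That scalar selects a piece by repeated folding, as in the long paths of [10, 16] and the digit extraction of [21]. Unmarked norms in this section are maximum norms.

PROPOSITION 4.1. Let $G$ be strictly lower triangular of order $m$, and let $\Gamma(G)\equiv(1+\|G\|)^m$. Let $\psi_1,\dots,\psi_m$ be 1-Lipschitz functions that vanish at zero. Define $s(b)$ by $s_i=b_i+\sum_{j<i}G_{ij}\psi_j(s_j)$. Then $s(0)=0$ and
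$$\|s(b)-s(b')\|\le\Gamma(G)\,\|b-b'\|.$$

*Proof.* By induction on $i$, $|s_i(b)-s_i(b')|\le(1+\|G\|)^{i-1}\|b-b'\|$. $\square$

Let $\Phi$ be a CNF. Take its LCP from Theorem 3.5, multiply $q$ by 4, and put $G\equiv M+I$. For a piece $z$ and a vector $b\in\Re^m$, define $s(z;b)$ by
$$s_i=q_i+b_i+\sum_{j<i}G_{ij}(1-z_j)s_j .$$
Then $s(z;0)$ is the vector $y+w$ of the piece $z$. Its smallest entry is at least $1$ if the piece is feasible, and at most $-1$ otherwise.

Put $\Gamma\equiv\Gamma(G)$, $K\equiv\Gamma\|q\|$, and $\rho\equiv8\Gamma K$. By Proposition 4.1,
$$1\le\|s(z;0)\|\le K,\qquad \|s(z;b)-s(z;0)\|\le\Gamma\|b\|.\tag{4.1}$$
For $x\in[0,1]$, define
$$\xi_1\equiv2K(2x-1),\qquad \xi_{i+1}\equiv\rho\Big(|\xi_i|-q_i-\sum_{j<i}G_{ij}(\xi_j)_+\Big)\quad(i=1,\dots,m).\tag{4.2}$$

PROPOSITION 4.2. If $\Phi$ is satisfiable, then $\xi_{m+1}=-1$ for some $x\in[0,1]$. If $\Phi$ is unsatisfiable, then $\xi_{m+1}>1$ for all $x\in[0,1]$.

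*Proof.* Let $z$ be a feasible piece. By (4.1), the affine map
$$b\ \mapsto\ \rho^{-1}\big(\sigma_2s_2(z;b),\dots,\sigma_ms_m(z;b),\,-1\big)$$
sends the cube $\|b\|\le1/(2\Gamma)$ into itself. It thus has a fixed point $b$, at which $\frac12\le s_i(z;b)\le2K$ for all $i$. Put $\xi_i=\sigma_is_i(z;b)$ for $i\le m$, and $\xi_{m+1}=-1$. Then $|\xi_i|=s_i(z;b)$ and $(\xi_i)_+=(1-z_i)s_i(z;b)$. Hence (4.2) holds for some $x\in[0,1]$.

Conversely, suppose that $\xi_{m+1}\le1$ for some $x$. Let $z_i=0$ if $\xi_i>0$, and $z_i=1$ otherwise. Let $b_i=\xi_{i+1}/\rho$ for $i<m$, and $b_m=0$. By (4.2) and induction,
$$s_i(z;b)=|\xi_i|\quad(i<m),\qquad s_m(z;b)=|\xi_m|-\xi_{m+1}/\rho\ \ge\ |\xi_m|-\tfrac18 .$$
Let $X\equiv\max_{i\le m}|\xi_i|$. From (4.1) we get $X\le K+\Gamma X/\rho+\frac18$, and hence $X\le2K$. Therefore $\Gamma\|b\|\le\frac14$, and every entry of $s(z;0)$ is at least $-\frac38$. The piece $z$ must then be feasible, so $\Phi$ is satisfiable. $\square$

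It remains to realize (4.2), up to a small error, by a symmetric matrix.

THEOREM 4.3. Given a CNF $\Phi$ with $\nu$ variables and size at most $\nu^{71/70}$, one can construct in polynomial time an LPCC
$$
\begin{array}{ll}
\underset{(x,y)}{\text{minimize}} & d^Ty\\
\text{subject to} & 0\le x\le1\\
\text{and} & 0\le y\ \perp\ q'+N'x+M'y\ \ge0
\end{array}\tag{4.3}
$$
with a scalar $x$ and $m'=\nu+O(\nu^{69/70})$ complementarity constraints, such that:

(a) $d\ge0$, and $M'$ is symmetric with $\|M'-I\|_2\le2^{-m'}$;

(b) the optimal value is $0$ if $\Phi$ is satisfiable, and at least $\frac12$ otherwise.

*Proof.* Let $m'=m+1$. Substituting $|\xi_i|=2(\xi_i)_+-\xi_i$ repeatedly in (4.2), we obtain
$$\xi=b(x)+V\xi_+ ,$$
where $V$ is strictly lower triangular and $b(x)$ is affine. These data have polynomial bit length. Put $\Gamma'\equiv\Gamma(V)$ and $K'\equiv\max\{1,\|b(0)\|,\|b(1)\|\}$.

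For $0<\eta<1$, let $D\equiv\operatorname{diag}(\eta,\eta^2,\dots,\eta^{m'})$, and define
$$M'\equiv I-DVD^{-1}-(DVD^{-1})^T,\qquad q'+N'x\equiv-Db(x),\qquad F\equiv D^{-2}V^TD^2.$$
For $i>j$, we have $(DVD^{-1})_{ij}=\eta^{i-j}V_{ij}$ and $F_{ji}=\eta^{2(i-j)}V_{ij}$. All other entries of these two matrices are zero. We can thus choose $\eta$ of polynomial bit length so that
$$\|M'-I\|_2\le2^{-m'}\qquad\text{and}\qquad\|F\|\le\frac1{4\Gamma'^2K'}.$$
Let $d^Ty\equiv\eta^{-m'}y_{m'}$. Then (a) holds.

Since $M'$ is positive definite, the lower level has a unique solution $y$ for each $x$. Put $u=D^{-1}y$. The complementarity condition says that $u=\widetilde\xi_+$, where
$$\widetilde\xi=b(x)+Fu+V\widetilde\xi_+ .$$
Proposition 4.1 gives $\|\widetilde\xi\|\le\Gamma'(K'+\|F\|\,\|\widetilde\xi\|)$, and so $\|\widetilde\xi\|\le2\Gamma'K'$. A second application gives
$$\|\widetilde\xi-\xi\|\le\Gamma'\|F\|\,\|u\|\le\tfrac12 .$$
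Since $d^Ty=(\widetilde\xi_{m'})_+$, statement (b) follows from Proposition 4.2. $\square$

**5. The Three States.** Consider the following two assumptions.

(F) For no $\delta>0$ can satisfiability of formulas of size at most $\nu^{71/70}$ be decided in time $O((2-\delta)^\nu)$.

(C) The same holds for CNFs of that size.

Assumption (C) implies (F). Both are unproved, and the fate of the strong exponential time hypothesis is a reason for caution. However, the bounds of [17, 25] quoted in Section 1 require fixed clause width or nearly linear size to improve on $2^\nu$, and they contradict neither assumption.

COROLLARY 5.1. For every $\delta>0$, none of the following tasks can be carried out in time $(2-\delta)^m$:

(a) under (F), deciding whether (2.1) is feasible when $n=k=0$;

(b) under (C), finding the optimal value of (2.1) with error less than $\frac14$ when $n=1$, $k=2$, $B=0$, and $M$ is symmetric with $\|M-I\|_2\le2^{-m}$;

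(c) under (C), deciding whether (2.1) is unbounded, or whether the origin is a local minimizer, when $n=k=2$, $B=0$, and $M$ is as in (b).

*Proof.* Statements (a) and (b) follow from Theorems 3.5 and 4.3, because $m=\nu+o(\nu)$. For (c), minimize $d^Ty-x_2/4$ subject to $0\le x_1\le x_2$ and
$$0\le y\ \perp\ q'x_2+N'x_1+M'y\ \ge0.$$
If $x_2=0$, the only feasible point is the origin. Every other feasible point is obtained by scaling a feasible point of (4.3) by $x_2$. If $\Phi$ is satisfiable, the objective is therefore negative along a feasible ray from the origin. Otherwise, it is positive at every nonzero feasible point. $\square$

The reductions are deterministic and each produces a single instance, so they also transfer certificates. Suppose that every unsolvable LCP had a certificate, in any format, that could be checked in time $(2-\delta)^m$. Then every unsatisfiable formula of size at most $\nu^{71/70}$ would have one that could be checked in time $(2-\delta)^{\nu+o(\nu)}$.

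**6. Two Limitations.** We have not tried to optimize the exponent $71/70$. It cannot be made arbitrarily large, even if real data are allowed.

PROPOSITION 6.1. As $(q,M)$ ranges over all real data of order $m$, only $2^{O(m^3)}$ sets $\mathcal Z(q,M)$ occur. Consequently, for fixed $\delta>0$, LCPs of order $O(\nu)$ cannot represent all formulas of size $\nu^{3+\delta}$.

*Proof.* A piece is feasible exactly when $q$ is a nonnegative combination of a linearly independent subset of the corresponding columns of $[\,I,\,-M\,]$. Such a subset can be completed to a basis by columns of $I$. By Cramer's rule, $\mathcal Z(q,M)$ is therefore determined by the signs of the $m\times m$ minors of $[\,I,\,-M,\,q\,]$.

These minors are at most $2^{2m+1}$ polynomials of degree at most $m$ in $m^2+m$ variables. By [18], $j$ polynomials of degree at most $m$ in $i\le j$ variables realize at most $(O(jm/i))^i$ sign vectors. This proves the first assertion.

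For the second, we may assume $\delta<1$. Fix $\lfloor\nu^{3+\delta}/4\rfloor$ distinct products of four variables. The sums modulo 2 over their nonempty subsets are $2^{\Omega(\nu^{3+\delta})}$ distinct functions, each with a formula of size at most $\nu^{3+\delta}$. $\square$

In Theorem 4.3, the two levels have different objectives. Suppose instead that $\frac12y^TMy+(q+Nx)^Ty+\frac12x^2$ is minimized jointly over $x\in\Re$ and $y\ge0$, with $M$ symmetric positive definite. Eliminating $x$ leaves the Hessian $M-NN^T$, which has at most one negative eigenvalue. The next theorem shows that the strict local minimizers of such a program cannot store $1-o(1)$ bits per pair.

For arbitrary Hessians, the standard upper bound on the number of these minimizers has base 2; see [4]. Our proof adapts the halving step of McMullen's upper bound theorem [15], together with the sampling arguments of [7, 23].

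THEOREM 6.2. Let $Q$ be a symmetric matrix of order $m$ with at most one negative eigenvalue. Then $\frac12y^TQy+q^Ty$ has at most $2\phi^m$ strict local minimizers on $\Re^m_+$, where $\phi=(1+\sqrt5)/2$.

*Proof.* Let $y\ne y'$ be strict local minimizers, with gradients $w$ and $w'$. By complementarity,
$$(y'-y)^TQ(y'-y)=-y^Tw'-y'^Tw\le0 .$$
Equality would make the objective constant on the segment between the two points. Hence the inequality is strict.

Write $Q=P-bb^T$ with $P$ positive semidefinite, and let $S$ be the support of $y$. Then $Q_{SS}$ is positive definite, and hence so is $P_{SS}$. For $j\notin S$, let $v^j$ be the vector supported on $S\cup\{j\}$ with $v^j_j=1$ and $(Pv^j)_S=0$. Define
$$Z^\pm(y)\equiv\{\,j\notin S:\ \pm\, b^Tv^j>0\,\}.$$

We claim that if $y'$ vanishes on $Z^+(y)$, then $b^Ty'<b^Ty$. Write $y'-y=u+v$, where $v=\sum_{j\notin S}y'_jv^j$ and $u$ is supported on $S$. Then $u^TPv=0$ and $b^Tv\le0$. If the claim failed, we would have $0\le b^T(u+v)\le b^Tu$, and hence
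$$\big(b^T(u+v)\big)^2\le(b^Tu)^2\le u^TPu\le(u+v)^TP(u+v).$$
This contradicts $(y'-y)^TQ(y'-y)<0$, and the claim follows.

Now consider the minimizers with $|Z^+(y)|\le(m-|S|)/2$. Choose a random set $T$ of indices, including each index independently with probability $\phi^{-1}$. Since $1-\phi^{-1}=\phi^{-2}$, the event
$$S\subseteq T\quad\text{and}\quad T\cap Z^+(y)=\emptyset$$
has probability $\phi^{-|S|-2|Z^+(y)|}\ge\phi^{-m}$. If this event occurred for two different minimizers, the claim would give both $b^Ty'<b^Ty$ and $b^Ty<b^Ty'$. The events are therefore disjoint, and there are at most $\phi^m$ such minimizers. Every other minimizer has $|Z^-(y)|\le(m-|S|)/2$, and the same argument applies with $-b$ in place of $b$. $\square$

**Concluding remarks.** We have shown that an LCP needs only $o(\nu)$ additional pairs to evaluate a formula of size $\nu^{71/70}$. The base 2 of complete enumeration is thus optimal for the LCP under (F), and for LPCCs with one design variable and a nearly identity matrix under (C). These are worst-case statements. The constructed numbers have polynomial bit length but span exponentially many orders of magnitude, so the results do not conflict with the good performance on random instances reported in [11].

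Three questions remain open. The best exponent in Theorem 3.5 lies between $71/70$ and 3. Theorem 4.3 is proved for CNFs only, because the network of a general formula may have cycles. Finally, Theorem 6.2 is a counting bound: we know neither an algorithm that matches it nor whether it holds for arbitrary symmetric $Q$.
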